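\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Gamma-rank probabilities for arbitrary shapes in polynomial time,\\ with application to clustering by ordered means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clustering by ordered means requires the probability that $K$ independent gamma variables fall in a given order. The formula of Henery and of Newton and Chung needs integer shapes, and its cost grows with those shapes. Both limitations are removed here. For all positive shapes, the probability is shown to equal an ordering probability for $K-1$ independent counts of negative-binomial type. A deterministic algorithm computes it to relative error $\varepsilon$ in $O(K^5\log^3(K/\varepsilon))$ elementary operations, whatever the shapes and rates, and in polynomial bit complexity on rational input. The algorithm also covers normal variables. An independence conjecture of Newton and Chung is confirmed. Their mixture model is shown to be identifiable for every design, and its estimated mixing proportions are almost surely unique for every number of genes.

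\medskip\noindent
\emph{Key words and phrases.} Gamma ranking, identifiability, isotonic regression, mixture model, rank probability.
\end{abstract}

\section{Introduction}

When expression is measured in several cellular states, a gene can be described by the ties and inequalities among its mean levels. Gamma ranking [Newton and Chung (2010)] forms clusters from these descriptions by fitting a mixture with one component for each pattern. Every component density contains the probability that independent gamma variables occur in a specified order. This probability must be found for each gene and each pattern. It enters the likelihood as a factor and is often extremely small, so it is needed with small relative error.

The central result of Newton and Chung, their Theorem 2, writes the probability as a finite nested sum of negative-binomial terms. As they note, Henery (1983) had found the same formula. It has two limitations. First, it is stated for integer shapes, so estimated shapes have to be rounded. Second, its dynamic program uses tables whose length is a sum of shapes. The cost is therefore exponential in the number of digits of the input. This matters for sequencing data, where the shapes are essentially the observed counts.

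Here the formula is extended to all positive shapes, and the dependence of cost on the parameters is then removed (Section~\ref{s:rank}). The main result, Theorem~\ref{t:alg}, gives any prescribed relative accuracy $\varepsilon$ with an operation count that is polynomial in the number of variables and in $\log(1/\varepsilon)$, and that does not involve the shapes or rates. Two questions left open by Newton and Chung are also settled. One is the independence of the counts in their Poisson embedding (Section~\ref{s:rank}). The other is the linear independence of the mixture components, which they proved for balanced designs with two or three groups (Section~\ref{s:lin}). Consequences for estimation and for count data follow (Sections~\ref{s:est} and~\ref{s:count}). Proofs are in the appendices.

\section{Mixture over ordered structures}\label{s:model}

The model is that of Newton and Chung (2010). A gene has measurements $x=(x_1,\ldots,x_n)$ on samples divided into $p$ groups of sizes $r_1,\ldots,r_p\ge1$. A structure $\eta$ is an ordered partition of the groups into $K_\eta$ blocks, and $B_k$ denotes the set of samples in block $k$. Write $\mathrm{Gamma}(a,\lambda)$ for the law with shape $a$ and rate $\lambda$.

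Given $\eta$, the inverse block means are independent $\mathrm{Gamma}(\alpha_0,\alpha_0\nu_0)$ variables conditioned to be decreasing. Given these, the measurements are independent, and a sample with inverse mean $\psi$ has law $\mathrm{Gamma}(\alpha,\alpha\psi)$. The marginal density is
\begin{equation}\label{e:mix}
p(x)=\sum_\eta \pi_\eta\,p(x|\eta).
\end{equation}
The sum runs over a fixed catalog of $Q\ge2$ distinct structures, possibly all of them. Throughout, $\alpha,\alpha_0,\nu_0$ are arbitrary positive numbers.

Theorem 1 of Newton and Chung shows that, up to an explicit factor free of $x$,
\[
p(x|\eta)\propto\Bigl(\prod_{i=1}^n x_i^{\alpha-1}\Bigr)\Bigl(\prod_{k=1}^{K_\eta}\lambda_k^{-a_k}\Bigr)P(Z_1>\cdots>Z_{K_\eta}).
\]
Here the $Z_k$ are independent $\mathrm{Gamma}(a_k,\lambda_k)$ variables, with $a_k=\alpha_0+\alpha|B_k|$ and $\lambda_k=\alpha_0\nu_0+\alpha\sum_{i\in B_k}x_i$. Only the last factor is difficult to evaluate.

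\section{Gamma-rank probabilities}\label{s:rank}

Let $Z_k\sim\mathrm{Gamma}(a_k,\lambda_k)$, $k=1,\ldots,K$, be independent, where $K\ge2$. Put
\[
E=\{Z_1<Z_2<\cdots<Z_K\},\qquad A_k=\sum_{j\le k}a_j,\qquad \Lambda_k=\sum_{j\le k}\lambda_j,
\]
with $A_0=\Lambda_0=0$. Any other ordering is reduced to $E$ by relabeling. For real $x\ge0$ and $1\le k<K$, define
\begin{equation}\label{e:nb}
p_k(x)=\frac{\Gamma(x+a_{k+1})}{\Gamma(a_{k+1})\Gamma(x+1)}
\Bigl(\frac{\lambda_{k+1}}{\Lambda_{k+1}}\Bigr)^{a_{k+1}}
\Bigl(\frac{\Lambda_k}{\Lambda_{k+1}}\Bigr)^{x}.
\end{equation}
On the integers this is a negative-binomial mass function. For integer shapes, the formula of Henery and of Newton and Chung is
\begin{equation}\label{e:old}
P(Z_1>\cdots>Z_K)=\sum_{m_1=0}^{a_1-1}\ \sum_{m_2=0}^{m_1+a_2-1}\cdots\sum_{m_{K-1}=0}^{m_{K-2}+a_{K-1}-1}\ \prod_{k=1}^{K-1}p_k(m_k).
\end{equation}

Related calculations have been made in several settings. Stern (1990) treated a common shape. Cook (2006) evaluated inequalities among two or three gamma variables. Al-Saidi, Kuznetsov and Nediak (2023) gave numerical algorithms for the analogous integral of beta densities. In the normal case, the usual deterministic method is recursive integration on a grid [Miwa, Hayter and Kuriki (2003), Craig (2008)]. Small normal probabilities can be estimated by tilted importance sampling [Botev (2017)], and randomized log-concave integration has cost polynomial in the dimension and in $1/\varepsilon$ [Lov\'asz and Vempala (2006)]. We know of no earlier bound, in either the gamma or the normal case, that gives relative error $\varepsilon$ at a cost polynomial in $K$ and $\log(1/\varepsilon)$ uniformly in the parameters.

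\subsection{Real shapes}

The upper limits in (\ref{e:old}) have no meaning for fractional shapes. The remedy is to work upward from the smallest variable and to evaluate (\ref{e:nb}) on a shifted lattice.

\begin{theorem}\label{t:series}
For all positive shapes and rates,
\begin{equation}\label{e:series}
P(E)=\sum_{0\le n_1\le\cdots\le n_{K-1}}\ \prod_{k=1}^{K-1}p_k(A_k+n_k),
\end{equation}
where the $n_k$ are integers. Moreover:
\begin{enumerate}
\item[(i)] The law of $(Z_1,\ldots,Z_K)$ given $E$ is a mixture with weights proportional to the terms of (\ref{e:series}). In the component indexed by $(n_1,\ldots,n_{K-1})$, with $n_0=0$, the variables
\[
Z_k/Z_{k+1}\sim\mathrm{Beta}(A_k+n_{k-1},\,n_k-n_{k-1}+1),\quad k<K,
\]
and $Z_K\sim\mathrm{Gamma}(A_K+n_{K-1},\Lambda_K)$ are independent.
\item[(ii)] Let $S_m$ be the sum of the terms with $n_{K-1}\le m$, and let $\rho=\Lambda_{K-1}/\lambda_K$. Then
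\[
0\le 1-S_m/P(E)\le 2^{A_K}\exp\{-m/(2\rho+1)\}.
\]
\end{enumerate}
\end{theorem}

For $K=2$, (\ref{e:series}) is a classical series for the incomplete beta function. Applying that case with shapes $(A_k,a_{k+1})$ and rates $(\Lambda_k,\lambda_{k+1})$ shows that $\sum_{j\ge0}p_k(A_k+j)\le1$. Hence there are independent variables $N_k$ with $P(N_k=j)=p_k(A_k+j)$ for $j\ge0$ and with the remaining mass at $-1$. In these terms, (\ref{e:series}) reads
\begin{equation}\label{e:counts}
P(Z_1<\cdots<Z_K)=P(0\le N_1\le\cdots\le N_{K-1}).
\end{equation}

To evaluate the series, set $F_0(j)=1$ and $F_k(j)=\sum_{i=0}^j p_k(A_k+i)F_{k-1}(i)$. Then $S_m=F_{K-1}(m)$. Once the weights $p_k(A_k)$ are known, this takes $O(Km)$ operations on positive numbers. By (ii), any $m\ge(2\rho+1)\{A_K+\log(1/\varepsilon)\}$ gives relative error at most $\varepsilon$, however small $P(E)$ may be. Rounding of shapes is thus unnecessary.

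\subsection{Independence in the Poisson embedding}

For integer shapes, Newton and Chung realize $Z_k$ as the $a_k$th point of a Poisson process $\mathbb N_k$ of rate $\lambda_k$, the $K$ processes being independent. They let $M_k$ count the points of $\mathbb N_1+\cdots+\mathbb N_k$ in $(0,Z_{k+1}]$. In their Appendix A they conjecture that the $M_k$ are independent, and report a verification for $K=3$ and $K=4$.

\begin{theorem}\label{t:indep}
For every $K$ and all positive integer shapes, $M_1,\ldots,M_{K-1}$ are mutually independent, with mass functions $p_1,\ldots,p_{K-1}$. With $N_k=\max(M_k-A_k,-1)$, the two events in (\ref{e:counts}) coincide almost surely.
\end{theorem}

The proof needs only the familiar splitting of multinomial trials. Theorems~\ref{t:series} and~\ref{t:indep} are proved in Appendix~\ref{a:series}.

\subsection{Cost free of shapes and rates}

Both (\ref{e:old}) and (\ref{e:series}) are slow for large shapes, and (\ref{e:series}) is also slow for large $\rho$. A different method avoids both problems. By an \emph{elementary operation} we mean an arithmetic operation, a comparison, or an evaluation of $\exp$ or $\log$, performed on real numbers.

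\begin{theorem}\label{t:alg}
Let $0<\varepsilon<1/2$ and $L=\log(K/\varepsilon)$. There is a deterministic algorithm which, given any positive shapes and rates, returns a number $\ell$ with
\[
|\ell-\log P(E)|\le\varepsilon .
\]
It uses $O\{K^4(K+L)L^2\}$ elementary operations, where the implied constant is absolute. For rational parameters, it can be implemented with a number of bit operations polynomial in their total binary length and in $\log(1/\varepsilon)$. The same assertions hold when the $Z_k$ are independent normal variables with arbitrary means and positive variances.
\end{theorem}

The logarithm is the appropriate output. With $K=2$, equal rates and $a_2=1$, one has $P(E)=2^{-a_1}$, which as a fraction is exponentially longer than the input.

The proof, in Appendix~\ref{a:alg}, first centers the integral at the most likely ordered configuration. What remains is a product of one-variable factors and of exponentials in the gaps between neighboring variables. The exponentials may be arbitrarily steep, which is what defeats a grid, so they are never approximated. Each of the other factors matters only on a window where it has an accurate piecewise polynomial approximation, and the number of pieces is free of the parameters. The resulting integral is then evaluated exactly.

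Several ingredients are borrowed. The centering is the convex-minorant construction of isotonic regression [Robertson, Wright and Dykstra (1988)], used in the manner of exponential tilting for rare events [e.g., Botev (2017)]. Integration proceeds one variable at a time, as in the recursive methods cited above. Piecewise polynomial approximation of densities was used for ranking calculations by Li and Deshpande (2010).

\section{Linear independence}\label{s:lin}

Newton and Chung (2010, Theorem 3) proved that the functions $p(x|\eta)$ are linearly independent when $p\le3$ and the design is balanced, and suggested that this holds generally. Their argument compares degrees of polynomials and uses integer shapes. None of these restrictions is needed, and the shared parameters are identifiable as well.

\begin{theorem}\label{t:lin}
For any number of groups, any group sizes and any $\alpha,\alpha_0,\nu_0>0$, the densities $p(x|\eta)$ are real analytic on $(0,\infty)^n$, and are linearly independent on every subset of positive Lebesgue measure. The distribution (\ref{e:mix}) determines $\alpha$, $\alpha_0$, $\nu_0$ and $\pi$.
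\end{theorem}

The proof uses the transform method for mixtures [Teicher (1961)]. Different structures put the latent means in disjoint sets, and the passage from latent means to data is injective on measures (Appendix~\ref{a:lin}).

\section{Estimation}\label{s:est}

With $\alpha,\alpha_0,\nu_0$ fixed, data vectors $x^{(1)},\ldots,x^{(G)}$ from $G$ genes give the log likelihood
\[
l(\pi)=\sum_{g=1}^G\log\Bigl\{\sum_\eta\pi_\eta\,p(x^{(g)}|\eta)\Bigr\}
\]
on the probability simplex. Theorem 4 of Newton and Chung assumes linear independence and gives strict concavity, hence a unique maximizer, for sufficiently large $G$. The next result finds the exact threshold for strict concavity and shows that uniqueness needs no threshold.

\begin{theorem}\label{t:mle}
Suppose that $(x^{(1)},\ldots,x^{(G)})$ has a joint density on $(0,\infty)^{nG}$. For every design and every $G\ge1$, the following hold almost surely.
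\begin{enumerate}
\item[(i)] The function $l$ is strictly concave if and only if $G\ge Q-1$.
\item[(ii)] It has exactly one maximizer, and this has at most $G$ nonzero entries.
\end{enumerate}
\end{theorem}

The genes may be dependent, and the model need not be correct. The distinction between (i) and (ii) is relevant in practice. One data set of Newton and Chung has $p=8$ and $G=5211$, while there are $545{,}835$ structures on eight groups. Without pruning of the catalog, the log likelihood cannot be strictly concave for data of that size, but (ii) still applies.

The proof (Appendix~\ref{a:mle}) combines Theorem~\ref{t:lin} with the convex geometry of mixture likelihoods [Lindsay (1983), Lindsay and Roeder (1993)]. Wang (2026) proves almost sure uniqueness for nonparametric Gaussian location mixtures by a different argument.

\section{Count data}\label{s:count}

In the sequencing version of the model, the block means themselves are independent $\mathrm{Gamma}(\alpha_0,\alpha_0\nu_0)$ variables conditioned to be increasing. Given these, the counts are independent, and a sample with known library size $\omega_i>0$ and block mean $\mu$ is Poisson with mean $\omega_i\mu$. The component probabilities then contain $P(E)$ with
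\[
a_k=\alpha_0+\sum_{i\in B_k}x_i,\qquad \lambda_k=\alpha_0\nu_0+\sum_{i\in B_k}\omega_i
\]
[Newton and Chung (2010), Section 6]. The cost of (\ref{e:old}) thus increases with sequencing depth. The operation count in Theorem~\ref{t:alg} does not, and $\alpha_0$ need not be an integer. For every design, the component mass functions are again linearly independent, and $(\alpha_0,\nu_0,\pi)$ is identifiable (Appendix~\ref{a:lin}).

\section{Concluding remarks}

The two methods of evaluation serve different purposes. The series (\ref{e:series}) is simple to program and involves no cancellation, so it is the natural replacement for (\ref{e:old}) when shapes and rate ratios are moderate. Theorem~\ref{t:alg} is a worst-case guarantee over the whole parameter space. Its exponent in $K$ has not been optimized, it may require extended precision, and no claim is made about its speed on small problems.

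A polynomial bound of this kind should not be expected for general partial orders. For identically distributed variables, $K!$ times the probability of respecting a partial order is its number of linear extensions. Accuracy $\varepsilon=1/(4K!)$ recovers that number, and computing it is \#P-complete [Brightwell and Winkler (1991)].

\appendix

\section{Proofs of Theorems \ref{t:series} and \ref{t:indep}}\label{a:series}

\begin{proof}[Proof of Theorem \ref{t:series}]
Summation by parts gives
\[
-\sum_{k=1}^K\lambda_kz_k=-\Lambda_Kz_K+\sum_{k<K}\Lambda_k(z_{k+1}-z_k).
\]
On $0<z_1<\cdots<z_K$, the joint density is therefore the sum over $j_1,\ldots,j_{K-1}\ge0$ of the positive functions
\begin{equation}\label{e:term}
e^{-\Lambda_Kz_K}\prod_{k=1}^K\frac{\lambda_k^{a_k}z_k^{a_k-1}}{\Gamma(a_k)}\ \prod_{k<K}\frac{\{\Lambda_k(z_{k+1}-z_k)\}^{j_k}}{j_k!}.
\end{equation}
Put $n_k=j_1+\cdots+j_k$, $z=z_K$ and $v_k=z_k/z_{k+1}\in(0,1)$. Then $\prod_k dz_k/z_k=(dz/z)\prod_{k<K}dv_k/v_k$. In the new variables, (\ref{e:term}) becomes the density
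\[
\Bigl(\prod_{k=1}^K\frac{\lambda_k^{a_k}}{\Gamma(a_k)}\Bigr)z^{A_K+n_{K-1}-1}e^{-\Lambda_Kz}
\prod_{k<K}\frac{\Lambda_k^{j_k}}{j_k!}\,v_k^{A_k+n_{k-1}-1}(1-v_k)^{j_k}.
\]
This is a multiple of the product density in (i). Its integral is
\[
\Bigl(\prod_{k=1}^K\frac{\lambda_k^{a_k}}{\Gamma(a_k)}\Bigr)
\frac{\Gamma(A_K+n_{K-1})}{\Lambda_K^{A_K+n_{K-1}}}
\prod_{k<K}\Lambda_k^{n_k-n_{k-1}}\frac{\Gamma(A_k+n_{k-1})}{\Gamma(A_k+n_k+1)}.
\]
Since $A_1=a_1$, $\Lambda_1=\lambda_1$ and $n_0=0$, this rearranges to
\[
\prod_{k<K}\frac{\Gamma(A_{k+1}+n_k)}{\Gamma(a_{k+1})\Gamma(A_k+n_k+1)}\,
\frac{\lambda_{k+1}^{a_{k+1}}\Lambda_k^{A_k+n_k}}{\Lambda_{k+1}^{A_{k+1}+n_k}}
=\prod_{k<K}p_k(A_k+n_k).
\]
Tonelli's theorem now gives (\ref{e:series}) and (i).

For (ii), regard (\ref{e:term}) divided by $P(E)$ as a joint law of $(z_k)$ and $(j_k)$. Under this law, $1-S_m/P(E)$ is the probability that $n_{K-1}>m$. Given $(z_k)$, the $j_k$ are independent Poisson variables. So $n_{K-1}$ is conditionally Poisson with mean
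\[
\sum_{k<K}\Lambda_k(z_{k+1}-z_k)\le\Lambda_{K-1}z_K\le\rho\sum_{k=1}^K\lambda_kz_k .
\]
The sum $T=\sum_k\lambda_kZ_k$ is $\mathrm{Gamma}(A_K,1)$ and is independent of the Dirichlet vector $(\lambda_kZ_k/T)_k$. That vector determines $E$, so conditioning on $E$ leaves the law of $T$ unchanged. The mean of $\{1+1/(2\rho)\}^{n_{K-1}}$ is therefore at most $\mathbb E e^{T/2}=2^{A_K}$. Markov's inequality and $\log\{1+1/(2\rho)\}\ge1/(2\rho+1)$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:indep}]
List the points of $\mathbb N_1+\cdots+\mathbb N_K$ in time order, and label each by the process it came from. The labels are independent and equal $j$ with probability $\lambda_j/\Lambda_K$. The count $M_k$ is the number of labels at most $k$ that precede the $a_{k+1}$th occurrence of label $k+1$.

A label sequence with this law can be generated in two independent stages. First, Bernoulli trials with success probability $\lambda_K/\Lambda_K$ mark the positions of label $K$. The other positions are then filled, in order, from an independent sequence of labels with probabilities $\lambda_j/\Lambda_{K-1}$, $j<K$.

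Now $M_{K-1}$ is the number of failures before success number $a_K$ in the first stage, so it has mass function $p_{K-1}$. Deleting every label $K$ does not change $M_1,\ldots,M_{K-2}$. These counts are thus functions of the second stage alone, and they are the counts for the problem with $K-1$ processes. Induction on $K$ proves the first assertion.

Finally, put $M_0=0$. As Newton and Chung observed, $Z_k$ is point number $M_{k-1}+a_k$ of $\mathbb N_1+\cdots+\mathbb N_k$. Almost surely, then, $Z_k<Z_{k+1}$ if and only if $M_k-A_k\ge M_{k-1}-A_{k-1}$. Intersecting these events gives the second assertion.
\end{proof}

\section{Proof of Theorem \ref{t:alg}}\label{a:alg}

Fix
\[
\delta=\frac{\varepsilon}{16K},\qquad R=2K+2\log(1/\delta),\qquad d=\lceil\log_2(e^2/\delta)\rceil ,
\]
so that $R=O(K+L)$ and $d=O(L)$. All implied constants are absolute. The gamma case is treated first.

\subsection{Centering}

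Form the greatest convex minorant of the points $(\Lambda_k,A_k)$, $0\le k\le K$. Direct comparison of slopes finds it in $O(K^2)$ operations. Let $\theta_k$ be its slope on $(\Lambda_{k-1},\Lambda_k)$. The slopes are nondecreasing, and $\theta_1=\min_{k\ge1}A_k/\Lambda_k>0$. Define
\[
c_k=\log\theta_k,\qquad b_k=\lambda_k\theta_k,\qquad \kappa_k=\sum_{j\le k}(a_j-b_j).
\]
Then $\kappa_k$ is the height of the $k$th point above the minorant. The minorant touches the points at its two ends and wherever its slope changes. Hence
\begin{equation}\label{e:kkt}
c_1\le\cdots\le c_K,\qquad \kappa_k\ge0,\qquad \kappa_0=\kappa_K=0,\qquad \kappa_k(c_{k+1}-c_k)=0\quad(1\le k<K).
\end{equation}

Let $\phi(u)=e^u-1-u$. The density of $\log Z_k$ at $y_k$ is $\lambda_k^{a_k}\exp(a_ky_k-\lambda_ke^{y_k})/\Gamma(a_k)$. With $u_k=y_k-c_k$,
\[
a_ky_k-\lambda_ke^{y_k}=a_kc_k-b_k+(\kappa_k-\kappa_{k-1})u_k-b_k\phi(u_k).
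\]
By (\ref{e:kkt}) and summation by parts, $\sum_k(\kappa_k-\kappa_{k-1})u_k=-\sum_{k<K}\kappa_k(y_{k+1}-y_k)$. Writing $C=\{y:y_1\le\cdots\le y_K\}$, we obtain
\begin{equation}\label{e:J}
P(E)=J\prod_{k=1}^K\frac{b_k^{a_k}e^{-b_k}}{\Gamma(a_k)},\qquad J=\int_Ce^{-U(y)}\,dy,
\end{equation}
where
\begin{equation}\label{e:U}
U(y)=\sum_{k=1}^Kb_k\phi(y_k-c_k)+\sum_{k=1}^{K-1}\kappa_k(y_{k+1}-y_k).
\end{equation}
Every term of (\ref{e:U}) is nonnegative on $C$. The function $U$ is convex and vanishes at $c=(c_k)\in C$.

A standard dilation argument for log-concave functions localizes $J$. For $y\in C$, the midpoint $y'=(y+c)/2$ lies in $C$ and satisfies $U(y')\le U(y)/2$. Changing variables to $y'$ gives $\int_Ce^{-U/2}\le2^KJ$. Consequently
\begin{equation}\label{e:tail}
\int_{C\cap\{U>R\}}e^{-U}\le e^{-R/2}\,2^KJ\le\delta J .
\end{equation}

\subsection{Approximation of one factor}

\begin{lemma}\label{l:poly}
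Let $b>0$, $w=b\phi$ and $h=e^{-w}$. In $O(Rd^2)$ elementary operations one can construct a bounded interval $W\supseteq\{w\le R\}$ and a function $\tilde h$ that vanishes outside $W$, is a polynomial of degree at most $d$ on each of $O(R)$ intervals partitioning $W$, and satisfies
\[
e^{-2\delta}h\le\tilde h\le e^{2\delta}h\qquad\text{on }W.
\]
\end{lemma}

\begin{proof}
Note that $w''(u)=be^u$, and put $\sigma=1+|w'|+\sqrt{w''}$. For real $u$ and complex $t$,
\[
w(u+t)-w(u)=w'(u)t+w''(u)\phi(t).
\]
Since $|\phi(t)|\le|t|^2$ for $|t|\le1$, this difference has modulus at most $1$ on the disc $|t|\le1/\sigma(u)$. On that disc, $e^{-1}\le|h(u+t)/h(u)|\le e$. By Cauchy's estimates, the degree-$d$ Taylor polynomial of $h$ at $u$ has error at most $e2^{-d}h(u)$ for $|t|\le1/\{2\sigma(u)\}$. Its relative error there is at most $e^22^{-d}\le\delta$.

Let $V=\{u:w(u)\le R,\ be^u\ge\delta\}$. This is an interval. It contains $u_*=\max(0,-\log b)$, because $w(u_*)\le1$ and $be^{u_*}\ge1$. Lay down knots by walking from $u_*$ in each direction. From a knot $u\in V$, take a step of length $1/\{2\sigma(u)\}$, and on this step let $\tilde h$ be the Taylor polynomial at $u$. Stop at the first knot outside $V$.

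To count the steps, observe that $|\sigma'|\le w''+\frac12\sqrt{w''}\le\sigma^2$ almost everywhere, so $1/\sigma$ is $1$-Lipschitz. On a step from $u$ we thus have $\sigma\ge2\sigma(u)/3$, and the integral of $\sigma$ over the step is at least $1/3$. All steps but two lie in $V$, so there are at most $2+3\int_V\sigma$ of them. The three parts of this integral are bounded as follows.
\begin{itemize}
\item Since $w$ is convex with values in $[0,R]$ on $V$, we have $\int_V|w'|\le2R$.
\item The identity $\phi(u)=(e^{u/2}-1)^2+2\phi(u/2)$ gives $\sqrt b\,|e^{u/2}-1|\le\sqrt R$ on $V$. Hence $\int_V\sqrt{w''}\le4\sqrt R$.
\item If $b\ge1$, then $\phi(u)\ge|u|-1$ shows that $V$ has length at most $2R+2$. If $b<1$, then $\phi(u)\ge e^u/2-1$ gives $\delta\le be^u\le4R$ on $V$, so its length is at most $\log(4R/\delta)$.
\end{itemize}
There are therefore $O(R)$ steps.

The walk to the right ends at a knot with $w>R$, since $be^u$ is increasing. The walk to the left ends at a knot $u_-$ with $w(u_-)>R$ or $be^{u_-}<\delta$. In the latter case, take $\lceil2R+2\rceil$ further steps to the left, each of length $1/(2b)$. On each, use the degree-$d$ Taylor polynomial of $e^{b(1+u)}$ at the starting knot. Cauchy's estimates on discs of radius $1/b$ again give relative error at most $\delta$. Because $h(u)=e^{b(1+u)}\exp(-be^u)$, the ratio $\tilde h/h$ lies between $1-\delta$ and $(1+\delta)e^\delta$ on these steps. Also $b(1+u_-)\le be^{u_-}<1$, so the last knot satisfies $w(u)\ge-b(1+u)>R$.

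Let $W$ be the union of all steps. It contains $u_*$ and has $w>R$ at both ends, so it contains the interval $\{w\le R\}$. The stated inequalities follow from $1-\delta\ge e^{-2\delta}$ and $1+\delta\le e^\delta$. Each Taylor polynomial is found in $O(d^2)$ operations, by equating coefficients in $h'=-w'h$ or from the exponential series.
\end{proof}

Apply the lemma with $b=b_k$ and translate by $c_k$, to get an approximation $\tilde h_k(y)$ of $\exp\{-b_k\phi(y-c_k)\}$. Define
\[
\tilde J=\int_C\prod_{k=1}^K\tilde h_k(y_k)\prod_{k=1}^{K-1}e^{-\kappa_k(y_{k+1}-y_k)}\,dy .
\]
The integrand lies between $0$ and $e^{2K\delta}e^{-U}$. On $C\cap\{U\le R\}$ each term of (\ref{e:U}) is at most $R$, so the integrand is at least $e^{-2K\delta}e^{-U}$ there. With (\ref{e:tail}), this gives $(1-\delta)e^{-2K\delta}J\le\tilde J\le e^{2K\delta}J$, and so
\begin{equation}\label{e:err}
|\log\tilde J-\log J|\le4K\delta .
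\end{equation}

\subsection{Exact integration}

Let $t_0<\cdots<t_S$ be the knots of all the $\tilde h_k$, so that $S=O(KR)$. Put $f_0=1$ and
\[
f_k(y)=\int_{-\infty}^ye^{-\kappa_k(y-u)}\tilde h_k(u)f_{k-1}(u)\,du,\qquad 1\le k\le K.
\]
Then $f_k(t_0)=0$ for $k\ge1$, and $\tilde J=f_K(t_S)$ because $\kappa_K=0$. The $f_k$ are continuous, and between knots they satisfy
\begin{equation}\label{e:ode}
f_k'+\kappa_kf_k=\tilde h_kf_{k-1}.
\end{equation}

Suppose that the values $f_k(t_i)$ are known. We claim that for $0\le s\le t_{i+1}-t_i$,
\begin{equation}\label{e:exppoly}
f_k(t_i+s)=\sum_{\kappa\in\{\kappa_0,\ldots,\kappa_k\}}q_{k,\kappa}(s)e^{-\kappa s},
\end{equation}
with polynomials $q_{k,\kappa}$ of degree at most $k(d+1)$. This holds for $k=0$, since $\kappa_0=0$. If it holds for $k-1$, then the right side of (\ref{e:ode}) is a sum of at most $k$ terms $g(s)e^{-\kappa s}$, each with $\deg g<k(d+1)$. Such a term has the particular solution $q(s)e^{-\kappa s}$, where $q'+(\kappa_k-\kappa)q=g$. Explicitly,
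\begin{equation}\label{e:solve}
q(s)=\int_0^sg\quad\text{if }\kappa=\kappa_k,\qquad
q=\sum_{j=0}^{\deg g}\frac{(-1)^jg^{(j)}}{(\kappa_k-\kappa)^{j+1}}\quad\text{otherwise}.
\end{equation}
Adding the multiple of $e^{-\kappa_ks}$ that matches $f_k(t_i)$ proves (\ref{e:exppoly}). Evaluation at $s=t_{i+1}-t_i$ gives the values at the next knot.

Re-expanding $\tilde h_k$ about $t_i$ costs $O(d^2)$ operations. Each $g$ is a product of polynomials of degrees $d$ and $O(Kd)$, and costs $O(Kd^2)$. The coefficients of $q$ then follow from $q'+(\kappa_k-\kappa)q=g$, from the highest downward, in $O(Kd)$ operations. There are $O(K^2)$ pairs $(k,\kappa)$ on each of $S$ intervals. Thus $\tilde J$ is found exactly in $O(K^4Rd^2)$ operations. This dominates the cost of the earlier steps, including sorting the knots.

It remains to find the gamma functions in (\ref{e:J}). For a single variable, (\ref{e:J}) reads $\Gamma(a)=a^ae^{-a}\int e^{-a\phi(u)}du$. The same procedure, with the same $\delta$, $R$ and $d$, therefore gives each $\log\Gamma(a_k)$ to within $4\delta$ in $O(Rd^2)$ operations. By (\ref{e:err}), the total error in $\log P(E)$ is at most $8K\delta=\varepsilon/2$. This proves the operation count.

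\subsection{Bit complexity}

Let the parameters be rational. Write $\mathrm{poly}$ for a quantity bounded by a fixed polynomial in their total length and in $\log(1/\varepsilon)$. The numbers $\theta_k$, $b_k$ and $\kappa_k$ are rationals of length $\mathrm{poly}$, and are computed exactly. We use the standard fact that $\log$ on $[2^{-\mathrm{poly}},2^{\mathrm{poly}}]$ and $\exp$ on $(-\infty,\mathrm{poly}]$ can be evaluated to absolute error $2^{-\mathrm{poly}}$ in polynomial time.

\emph{Rational approximants.} Run the construction of Lemma~\ref{l:poly} with $\delta$ halved, $d$ increased by one, and three changes.
\begin{itemize}
\item Start at a point near $u_*$ at which $w\le2$, $be^u\ge1/2$ and $y=c_k+u$ is dyadic.
\item Take each step length to be a power of two lying between one quarter of the prescribed length and that length. Quadruple the number of further steps to the left.
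\item Decide the two inequalities defining $V$ approximately. Either answer is allowed when $R<w\le2R$, and likewise when $\delta/2\le be^u<\delta$.
\end{itemize}
Each walk still ends only when $w>R$ or $be^u<\delta$ is known to hold. The count of steps is now made on $\{w\le2R,\ be^u\ge\delta/2\}$, and changes by a constant factor. On $W$ we have $w=O(R)$, and $|u|$ and $\sigma$ are at most $2^{\mathrm{poly}}$. Hence these choices need only $\mathrm{poly}$ bits of precision, and the knots in $y$ are dyadic numbers of length $\mathrm{poly}$. Since $h\ge e^{-O(R)}$ on $W$, the Taylor coefficients can be rounded to $\mathrm{poly}$ bits while keeping the inequalities of the lemma for the original $\delta$. So (\ref{e:err}) holds with rational knots and coefficients.

\emph{Propagation.} The map from $(f_0,\ldots,f_K)(t_i)$ to $(f_0,\ldots,f_K)(t_{i+1})$ is linear. Call its matrix $T_i$. Running the recursion (\ref{e:exppoly}) from unit vectors expresses each entry as $\sum_\kappa\gamma_\kappa e^{-\kappa(t_{i+1}-t_i)}$, with rational $\gamma_\kappa$.

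By (\ref{e:solve}), each of the $K$ stages acts on the coefficients and initial values through a matrix of dimension $\mathrm{poly}$, whose entries are rationals of length $\mathrm{poly}$. A product of $K$ such matrices has the same properties, as one sees by clearing denominators in each factor. The $\gamma_\kappa$ thus have length $\mathrm{poly}$ and can be computed exactly. All the exponentials lie in $(0,1]$, by (\ref{e:kkt}). Therefore $\|T_i\|\le2^{\mathrm{poly}}$, and $T_i$ can be approximated by a dyadic matrix to within $2^{-\beta}$, in time polynomial in $\beta$ and the input. The exact product of the $S$ approximations gives $\tilde J$ with absolute error at most $2^{\mathrm{poly}-\beta}$.

\emph{Relative error.} Put $\tau=(1+\sum_kb_k+\max_k\kappa_k)^{-1}$. The set
\[
\{y:0\le y_1-c_1\le\cdots\le y_K-c_K\le\tau\}
\]
lies in $C$. On it, (\ref{e:kkt}) gives $U\le\tau^2\sum_kb_k+\tau\max_k\kappa_k\le1$. Thus $J\ge\tau^K/(eK!)\ge2^{-\mathrm{poly}}$, and by (\ref{e:err}) a similar bound holds for $\tilde J$. A choice $\beta=\mathrm{poly}$ therefore gives $\log\tilde J$ to within $\delta$. The same applies to the $K$ one-variable integrals. The remaining terms of $\log P(E)$ are rationals and rational multiples of logarithms of rationals, and their sum is also found to within $\delta$ in polynomial time. The additional error is at most $(K+2)\delta\le\varepsilon/2$, as required.

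\subsection{Normal variables}

Let $Z_k$ have mean $\xi_k$ and variance $1/b_k$. Let $c_k$ be the slopes of the greatest convex minorant of the points $(\sum_{j\le k}b_j,\sum_{j\le k}b_j\xi_j)$, and put $\kappa_k=\sum_{j\le k}b_j(\xi_j-c_j)$. Then (\ref{e:kkt}) holds for the same reason as before. Expanding the squares gives
\[
P(E)=J\prod_{k=1}^K\Bigl(\frac{b_k}{2\pi}\Bigr)^{1/2}e^{-b_k(c_k-\xi_k)^2/2},
\]
with $J$ as in (\ref{e:J}) and (\ref{e:U}), but with $\phi(u)=u^2/2$.

In Lemma~\ref{l:poly}, take $u_*=0$, $V=\{w\le R\}$ and $\sigma(u)=b|u|+\sqrt b$. Again $|w(u+t)-w(u)|\le1$ for complex $|t|\le1/\sigma(u)$, and $|\sigma'|\le\sigma^2$. Now $\int_V\sigma=2R+2\sqrt{2R}$, and no further steps to the left are needed. The one-variable case supplies the constant $\sqrt{2\pi}$. The localization, the exact integration and the precision analysis are unchanged. This completes the proof of Theorem~\ref{t:alg}. \qed

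\section{Identifiability and proof of Theorem \ref{t:lin}}\label{a:lin}

Two standard facts are used. A finite signed measure on $(0,\infty)^p$ is determined by its Laplace transform on any nonempty open subset of $(0,\infty)^p$. A real analytic function on a connected open set either vanishes identically or has a zero set of Lebesgue measure zero [e.g., Mityagin (2020)].

Let $\Pi_\eta$ be the law under $\eta$ of the vector $\psi\in(0,\infty)^p$ of inverse \emph{group} means. It is carried by the set $D_\eta$ of vectors whose ties and order are those prescribed by $\eta$. The sets $D_\eta$ are disjoint. For real coefficients $u=(u_\eta)$, put $\Pi_u=\sum_\eta u_\eta\Pi_\eta$, so that $u_\eta=\Pi_u(D_\eta)$. If $s_j$ is the sum of the measurements in group $j$, then
\begin{equation}\label{e:laplace}
\sum_\eta u_\eta p(x|\eta)=\frac{\alpha^{\alpha n}}{\Gamma(\alpha)^n}\Bigl(\prod_{i=1}^nx_i^{\alpha-1}\Bigr)
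\int e^{-\alpha\sum_js_j\psi_j}\prod_{j=1}^p\psi_j^{\alpha r_j}\,\Pi_u(d\psi).
\end{equation}
The measure $\prod_j\psi_j^{\alpha r_j}\Pi_u(d\psi)$ is finite, because gamma variables have all positive moments. The integral is its Laplace transform at $\alpha s$, so (\ref{e:laplace}) is real analytic in $x$.

If (\ref{e:laplace}) vanishes on a set of positive measure, it vanishes everywhere. As $s$ ranges over all of $(0,\infty)^p$, the weighted measure is then zero. The weight is strictly positive, so $\Pi_u=0$ and $u=0$. This proves linear independence.

Now take $u=\pi$. The density $p(x)$ is continuous, so the distribution determines it at every point. By (\ref{e:laplace}), $p(t,\ldots,t)/t^{n(\alpha-1)}$ has a finite positive limit as $t\downarrow0$. This determines $\alpha$. The Laplace transform then determines $\Pi_\pi$, and with it every $\pi_\eta=\Pi_\pi(D_\eta)$.

Choose $\eta$ with $\pi_\eta>0$. Restricting $\Pi_\pi$ to $D_\eta$ and normalizing recovers $\Pi_\eta$. Under $\Pi_\eta$, the $K_\eta$ distinct coordinate values are the order statistics of a $\mathrm{Gamma}(\alpha_0,\alpha_0\nu_0)$ sample. One of them chosen uniformly has that gamma law, which determines $\alpha_0$ and $\nu_0$. \qed

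\medskip
For the model of Section~\ref{s:count}, let $\Pi_\eta$ instead be the law of the vector $\mu$ of group means. For $t\in(0,1)^n$,
\[
\sum_x\Bigl(\prod_it_i^{x_i}\Bigr)\sum_\eta u_\eta p(x|\eta)
=\int\exp\Bigl\{-\sum_{j=1}^p\mu_j\sum_{i\text{ in group }j}\omega_i(1-t_i)\Bigr\}\Pi_u(d\mu).
\]
This is the Laplace transform of $\Pi_u$ on an open box, so it determines $\Pi_u$. Linear independence and the recovery of $\pi$, $\alpha_0$ and $\nu_0$ follow as above.

\section{Uniqueness and proof of Theorem \ref{t:mle}}\label{a:mle}

Let $v_\eta=(p(x^{(g)}|\eta))_{g\le G}\in(0,\infty)^G$.

\begin{lemma}\label{l:affine}
Almost surely, every family of at most $G+1$ of the vectors $v_\eta$ is affinely independent.
\end{lemma}

\begin{proof}
Take distinct structures $\eta_0,\ldots,\eta_m$ with $1\le m\le G$, and put $\Delta_j(x)=p(x|\eta_j)-p(x|\eta_0)$. By Theorem~\ref{t:lin}, the functions $\Delta_1,\ldots,\Delta_m$ are analytic and linearly independent. The vectors $(\Delta_j(x))_{j\le m}$ therefore span $\mathbb R^m$ as $x$ varies. So $\det[\Delta_j(x^{(g)})]_{j,g\le m}$ is an analytic function of the data that is not identically zero, and it is nonzero almost surely. There are only finitely many families to consider.
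\end{proof}

Work on the event in the lemma. The function $l$ is the composition of the map $\pi\mapsto\sum_\eta\pi_\eta v_\eta$ with the strictly concave function $v\mapsto\sum_g\log v_g$. It is strictly concave exactly when the first map is injective on the simplex, that is, when all $Q$ vectors are affinely independent. This holds if $Q\le G+1$, and is impossible in $\mathbb R^G$ otherwise. Part (i) follows.

For (ii), a maximizer exists by compactness. By strict concavity in $v$, all maximizers have the same fitted vector $\hat v$. At a maximizer $\pi$, the derivative of $l$ toward the vertex $\eta$ is
\[
\sum_{g=1}^G v_{\eta,g}/\hat v_g-G\le0 .
\]
The $\pi$-weighted average of these derivatives is zero, so equality holds whenever $\pi_\eta>0$. Every maximizer is thus supported on the set $\mathcal S$ of structures for which $v_\eta$ lies in the hyperplane $\{v:\sum_gv_g/\hat v_g=G\}$.

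A hyperplane in $\mathbb R^G$ cannot contain $G+1$ affinely independent points, so $|\mathcal S|\le G$ by Lemma~\ref{l:affine}. By the same lemma, the vectors indexed by $\mathcal S$ are affinely independent. Hence $\hat v$ is a convex combination of them in only one way, and the maximizer is unique. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item Al-Saidi, M., Kuznetsov, A. and Nediak, M. (2023). On ordered beta distribution and the generalized incomplete beta function. arXiv:2305.00846.
\item Botev, Z. I. (2017). The normal law under linear restrictions: Simulation and estimation via minimax tilting. \emph{J. R. Stat. Soc. Ser. B} \textbf{79} 125--148.
\item Brightwell, G. and Winkler, P. (1991). Counting linear extensions. \emph{Order} \textbf{8} 225--242.
\item Cook, J. D. (2006). Numerical evaluation of gamma inequalities. Working Paper 30, Dept. Biostatistics, Univ. Texas M. D. Anderson Cancer Center.
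\item Craig, P. (2008). A new reconstruction of multivariate normal orthant probabilities. \emph{J. R. Stat. Soc. Ser. B} \textbf{70} 227--243.
\item Henery, R. J. (1983). Permutation probabilities for gamma random variables. \emph{J. Appl. Probab.} \textbf{20} 822--834.
\item Li, J. and Deshpande, A. (2010). Ranking continuous probabilistic datasets. \emph{Proc. VLDB Endowment} \textbf{3} 638--649.
\item Lindsay, B. G. (1983). The geometry of mixture likelihoods: A general theory. \emph{Ann. Statist.} \textbf{11} 86--94.
\item Lindsay, B. G. and Roeder, K. (1993). Uniqueness of estimation and identifiability in mixture models. \emph{Canad. J. Statist.} \textbf{21} 139--147.
\item Lov\'asz, L. and Vempala, S. (2006). Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. In \emph{Proc. 47th IEEE Symposium on Foundations of Computer Science} 57--68.
\item Mityagin, B. S. (2020). The zero set of a real analytic function. \emph{Math. Notes} \textbf{107} 529--530.
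\item Miwa, T., Hayter, A. J. and Kuriki, S. (2003). The evaluation of general non-centred orthant probabilities. \emph{J. R. Stat. Soc. Ser. B} \textbf{65} 223--234.
\item Newton, M. A. and Chung, L. M. (2010). Gamma-based clustering via ordered means with application to gene-expression analysis. \emph{Ann. Statist.} \textbf{38} 3217--3244.
\item Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). \emph{Order Restricted Statistical Inference}. Wiley, Chichester.
\item Stern, H. (1990). Models for distributions on permutations. \emph{J. Amer. Statist. Assoc.} \textbf{85} 558--564.
\item Teicher, H. (1961). Identifiability of mixtures. \emph{Ann. Math. Statist.} \textbf{32} 244--248.
\item Wang, H. (2026). Almost-sure uniqueness of the Gaussian location NPMLE. arXiv:2609.23903.
\end{list}

\end{document}
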